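# The approximation threshold of undirected Bulk-Robust Shortest Path with width two

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bulk-Robust Shortest Path problem asks for a cheapest set of edges that keeps two terminals connected under every failure scenario in an explicit list. The *width* $k$ is the size of a largest scenario. For $k=2$, Adjiashvili, Stiller and Zenklusen proved APX-hardness and gave a 13-approximation algorithm. We show that in undirected graphs their factor can be lowered to $2+\epsilon$ for every fixed $\epsilon>0$, and to no constant below $2$ unless P = NP. More generally, for every fixed $k\ge2$ the problem is NP-hard to approximate within any constant smaller than $k$, even on cycles with parallel edges. This more than doubles the previous lower bound for fixed width, and we match it on these graphs by a $k$-approximation algorithm. For acyclic digraphs and every fixed $k\geq 2$ we prove NP-hardness of approximation within $2^{\Omega(k)}$.

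## 1 Introduction

This paper studies how well a robust connection can be approximated when failures are correlated, but each of them affects only a few edges. We work in the Bulk-Robust model of Adjiashvili, Stiller and Zenklusen [4].

An instance of *Bulk-Robust Shortest Path* consists of a graph $G=(V,E)$, distinct terminals $s,t\in V$, costs $w:E\to\mathbb Q_{\ge0}$ and a nonempty list $\Omega$ of *interdiction sets* $F\subseteq E$. A set $X\subseteq E$ is *feasible* if $X\setminus F$ contains an $s$–$t$ path for every $F\in\Omega$. The task is to find a feasible set of minimum cost. The *width* of the instance is
$$k=\max_{F\in\Omega}|F|.$$

### 1.1 Motivation

Instances of width one can be solved in polynomial time [1]. Width two is the first case in which failures are correlated, for example because two cables share a duct. It receives particular attention in [4], where it is shown to be APX-hard and to admit a 13-approximation. These results place the best achievable factor somewhere between a constant slightly above 1 and 13. Our aim is to determine it.

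The same paper asks for constant-factor approximations for larger fixed widths. It is therefore also natural to ask how large such constants must be.

### 1.2 Contribution

Graphs are undirected unless stated otherwise. A *ring* is obtained from a cycle through $s$ and $t$ by replacing every edge with a nonempty *bundle* of parallel edges. The two $s$–$t$ paths of the cycle give its two *sides*. Rings are series-parallel and outerplanar.

**Complexity results.** For every fixed $k\ge2$, instances of width at most $k$ are NP-hard to approximate within any constant smaller than $k$, even on rings (Theorem 4). In acyclic digraphs they are NP-hard to approximate within $2^{ck}$, for an absolute constant $c>0$ (Theorem 5).

**Rings.** For every fixed $k\ge2$ we give a polynomial $k$-approximation algorithm on rings (Theorem 6). The first lower bound is thus exact for the graphs on which we prove it.

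**Width two.** For every fixed $\epsilon>0$ we give a polynomial $(2+\epsilon)$-approximation algorithm for width at most two in arbitrary undirected graphs (Theorem 14). Unless P = NP, the infimum of the factors achievable in polynomial time for this problem is therefore exactly 2.

### 1.3 Related work

To our knowledge, the bounds of [4] for general instances of width two have not been improved before. For larger fixed $k$, an $O(\log|\Omega|)$-approximation is given in [4]. Adjiashvili [2] obtained the factor $O(k^2)$ in planar graphs. Chekuri and Jain [6] obtained polylogarithmic factors for fixed width and many terminal pairs.

The strongest earlier lower bound for large fixed $k$ that we know of is $\frac k2-1+\frac1{2k}-\epsilon$, proved in [2] for series-parallel graphs. It comes from Vertex Cover in $k$-partite $k$-uniform hypergraphs. That problem has a $k/2$-approximation due to Lovász (see [12]), so this route cannot reach $k$. A recent preprint [15] announces that Vertex Cover is NP-hard to approximate within any constant below two. The reduction from Vertex Cover in [4] produces width two only for a restricted class of graphs, so it does not transfer this bound, and we do not use it.

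For digraphs, [4, Proposition 4] gives a lower bound of order $2^{k^{1-\epsilon}/4}$ under a quasi-polynomial-time hardness assumption. There the width grows with the input. Theorem 5 holds for each fixed width. It combines the binary trees of that proposition with the usual encoding of Label Cover by a digraph [9], and with a partition into induced matchings as used by Laekhanukit [14].

Our reduction for rings uses the biased long code of Dinur and Safra [8]. We decode it through a maximal family of disjoint sets, following Dinur, Guruswami and Khot [7].

Factor 2 was known for some special scenario sets, defined by dividing the edges into safe and vulnerable ones [1,3], and we borrow tools from both papers. Splitting a solution at its bridges and rounding by truncated flow capacities appear in [1]. Adjiashvili, Hommelsheim, Mühlenthaler and Schaudt [3] augment a minimum-cost flow by a dynamic program over small directed Steiner problems. To handle an arbitrary list of failing pairs, we place a linear program inside such a dynamic program and allow parts of the initial flow to be discarded. Our analysis also uses the residual-graph description of minimum cuts [16] and an averaging step in the spirit of the shifting technique [13].

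### 1.4 Preliminaries and notation

We write $[q]=\{1,\dots,q\}$ and $n=|V|$, and we denote the optimal value by OPT. Instances are assumed to be feasible. Paths are simple and are often identified with their edge sets. For $S\subseteq V$ and $X\subseteq E$, the set $\delta_X(S)$ consists of the edges of $X$ with exactly one end in $S$. An *$a$–$b$ set* is a vertex set that contains $a$ and not $b$. For a vector $x$ we write $x(A)=\sum_{e\in A}x_e$ and $w(x)=\sum_e w(e)x_e$.

Adding all subsets of interdiction sets to $\Omega$ does not change feasibility, and takes polynomial time for fixed $k$. In Sects. 3 and 4 we assume that this has been done. Then $X$ is feasible if and only if $\delta_X(S)\notin\Omega$ for every $s$–$t$ set $S$. For standard facts on flows we refer to [18].

Section 2 contains the lower bounds. Sections 3 and 4 give the matching algorithms for rings and for width two, and Sect. 5 lists open questions.

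## 2 Complexity of fixed-width instances

A *Label Cover* instance consists of a simple bipartite graph $(U\cup W,\mathcal C)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for every *constraint* $uv\in\mathcal C$, where $u\in U$ and $v\in W$. A labeling $\sigma:U\cup W\to\Sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest fraction of constraints satisfied by one labeling. We use the following consequence of the PCP theorem and parallel repetition.

**Theorem 1** ([5,17], see [10, Sect. 2]) *There is a constant $\gamma>0$ such that, for every fixed integer $\ell\ge1$, it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $2^{-\gamma\ell}$. This holds with $|\Sigma|\le7^\ell$ and maximum degree at most $5^\ell$.*

For $z\in U\cup W$ put $\mu(z)=\deg(z)/|\mathcal C|$. These weights sum to one on $U$ and on $W$.

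### 2.1 Inapproximability on rings

One side of our ring selects labels and accounts for almost all the cost. If the labels are consistent, the other side can protect it at negligible cost. Otherwise such protection is too expensive, and almost every label bundle needs $k$ edges instead of one.

Fix $k\ge2$ and an integer $M>3k$. Let $q=M^2$, and choose $\ell$ such that
$$\eta:=2^{-\gamma\ell}\le\frac1{Mkq^{k-1}}.$$
From an instance as in Theorem 1 we build a ring with the following sides. The order of the bundles on each side is arbitrary.

- The *label side* has one bundle for every $u\in U$. It contains an edge $e(u,a)$ of cost $\mu(u)$ for every $a\in\Sigma$.
- The *control side* has one bundle for every $v\in W$ and every function $g:\Sigma\to[q]$. It contains an edge $f(v,g)$ of cost zero and a *bypass* $b(v,g)$ of cost $M\mu(v)q^{-|\Sigma|}$.

Consider a constraint $uv$, a function $g:\Sigma\to[q]$, and a possibly empty set $T\subseteq\Sigma$ with $|T|\le k-1$. Whenever $g(\pi_{uv}(a))=1$ for all $a\in T$, we include in $\Omega$ the set
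$$F(uv,g,T)=\{f(v,g)\}\cup\{e(u,a):a\in T\}.$$
The width is at most $k$. Since $q$ and $|\Sigma|$ are bounded by constants, the construction takes polynomial time.

**Lemma 2** *If the Label Cover instance has value $1$, then $\mathrm{OPT}\le1+1/M$.*

*Proof* Let $\sigma$ satisfy all constraints. Buy the edges $e(u,\sigma(u))$, all edges $f(v,g)$, and the bypasses $b(v,g)$ with $g(\sigma(v))=1$. The cost is $1+M/q=1+1/M$.

Consider the failure of $F(uv,g,T)$. If $\sigma(u)\notin T$, the path on the label side survives. Otherwise $g(\sigma(v))=g(\pi_{uv}(\sigma(u)))=1$. Then $b(v,g)$ was bought, and a path on the control side survives. □

**Lemma 3** *If the Label Cover instance has value at most $\eta$, then $\mathrm{OPT}\ge k(1-3k/M)$.*

*Proof* Let $X$ be feasible. We may assume $w(X)\le k$. All bypasses together cost $M>k$, so some bypass $b(v,g)$ is missing from $X$. Since $\{f(v,g)\}\in\Omega$, the set $X$ meets every bundle of the label side. Thus all sets $T_u=\{a:e(u,a)\in X\}$ are nonempty.

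Call $u\in U$ *small* if $|T_u|\le k-1$. For a constraint $uv$ with $u$ small, let $A_{uv}=\pi_{uv}(T_u)$. If $g$ equals 1 on $A_{uv}$, then $F(uv,g,T_u)$ belongs to $\Omega$ and cuts the label side of $X$. Hence
$$g\equiv1\text{ on }A_{uv}\quad\Longrightarrow\quad b(v,g)\in X.\tag{1}$$

Call $v\in W$ *cheap* if $X$ contains at most half of the bypasses $b(v,\cdot)$. Every other $v$ contributes more than $M\mu(v)/2$ to $w(X)$. The vertices of $W$ that are not cheap therefore have total weight at most $2k/M$.

Fix a cheap $v$. Among the sets $A_{uv}$ with $u$ a small neighbor of $v$, choose a maximal pairwise disjoint family. Let $p$ be its size and $\Lambda_v$ its union. For a uniformly random $g$, the events that $g$ equals 1 on the individual members are independent, and each has probability at least $q^{1-k}$. By (1),
$$1-(1-q^{1-k})^p\le\tfrac12,$$
which implies $p<q^{k-1}$. So $|\Lambda_v|\le kq^{k-1}$. By maximality, $\Lambda_v$ meets $A_{uv}$ for every small neighbor $u$.

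Now choose labels independently. Each $u\in U$ gets a uniform element of $T_u$, and each cheap $v$ with $\Lambda_v\ne\emptyset$ gets a uniform element of $\Lambda_v$. The remaining labels are arbitrary. A constraint joining a small vertex to a cheap vertex is satisfied with probability at least $1/(k^2q^{k-1})$. The fraction of such constraints is therefore at most $\eta k^2q^{k-1}\le k/M$.

It follows that the small vertices have total weight at most $k/M+2k/M$. Every other $u\in U$ contributes at least $k\mu(u)$ to $w(X)$, which proves the lemma. □

The ratio between the bounds of Lemmas 3 and 2 tends to $k$ as $M$ grows. This proves our main lower bound.

**Theorem 4** *Let $k\ge2$ and $0<\epsilon<1$ be fixed. Unless* P = NP, *Bulk-Robust Shortest Path with width at most $k$ has no polynomial $(k-\epsilon)$-approximation algorithm, even on rings.*

Orienting both sides from $s$ to $t$ gives the same statement for acyclic digraphs.

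### 2.2 Inapproximability in directed graphs

For large $k$, digraphs allow a much stronger bound.

**Theorem 5** *There is a constant $c>0$ such that the following holds for every fixed $k\ge2$. Unless* P = NP, *directed Bulk-Robust Shortest Path with width at most $k$ has no polynomial $2^{ck}$-approximation algorithm, even on acyclic digraphs.*

*Proof* Take an instance as in Theorem 1. Each constraint shares an end with, or is joined by a constraint to, fewer than $2\cdot25^\ell$ others. Greedy coloring therefore partitions $\mathcal C$ into at most $2\cdot25^\ell\le2^{6\ell}$ induced matchings.

For every $z\in U\cup W$ and $a\in\Sigma$, create an arc $e(z,a)$ of cost $\mu(z)$ on two new vertices. All further arcs have cost zero. Add two complete binary trees of depth $6\ell$, one directed away from its root $s$ and one directed towards its root $t$.

For each matching $\{u_1v_1,\dots,u_pv_p\}$, add directed paths $x_1\dots x_p$ and $y_1\dots y_p$. Here $x_1$ is a leaf of the first tree and $y_p$ is a leaf of the second, different matchings use different leaves, and the other vertices are new. For all $j\in[p]$ and $a\in\Sigma$, add arcs

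- from $x_j$ to the tail of $e(u_j,a)$,
- from the head of $e(u_j,a)$ to the tail of $e(v_j,\pi_{u_jv_j}(a))$, and
- from the head of $e(v_j,a)$ to $y_j$.

The digraph is acyclic. The constraint $u_jv_j$ gets one interdiction set. It contains the $12\ell$ tree arcs that branch off the $s$–$x_1$ path or merge into the $y_p$–$t$ path. It also contains $x_jx_{j+1}$ and $y_{j-1}y_j$ where these exist. The width is at most $12\ell+2$.

An $s$–$t$ path avoiding this set leaves the first path of the matching at some $x_i$ with $i\le j$, and enters the second at some $y_{i'}$ with $i'\ge j$. This requires $u_iv_{i'}\in\mathcal C$. The matching is induced, so $i=i'=j$. Thus a set $X$ containing all zero-cost arcs is feasible if and only if the sets $T_z=\{a:e(z,a)\in X\}$ satisfy $\pi_{uv}(T_u)\cap T_v\ne\emptyset$ for all $uv\in\mathcal C$.

If the value is 1, then $\mathrm{OPT}\le2$. Conversely, for a feasible $X$ the average of $|T_u|+|T_v|$ over all constraints is $w(X)$. At least half of the constraints have $|T_u|+|T_v|\le2w(X)$, and hence $|T_u||T_v|\le w(X)^2$. Independent uniform labels from the sets $T_z$ show that the value is at least $1/(2w(X)^2)$. So value at most $2^{-\gamma\ell}$ implies $\mathrm{OPT}\ge2^{(\gamma\ell-1)/2}$.

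With $\ell=\lfloor(k-2)/12\rfloor$, the gap exceeds $2^{\gamma k/25}$ for all $k$ above some constant $k_0$. Choose $0<c<\min\{\gamma/25,1/k_0\}$. For $2\le k\le k_0$ we have $2^{ck}<2$, and the directed version of Theorem 4 applies. □

## 3 Bulk-Robust shortest path on rings

The factor in Theorem 4 is best possible for rings.

**Theorem 6** *For every fixed $k\ge2$, Bulk-Robust Shortest Path on rings with width at most $k$ has a polynomial $k$-approximation algorithm.*

*Proof* A set $X$ is feasible if and only if $X\cap(A_1\cup A_2)\notin\Omega$ for all bundles $A_1,A_2$ on opposite sides. We compute candidates for two cases, where they exist, and return the cheapest.

Suppose that an optimal solution misses a bundle. It then meets every bundle of the opposite side in a set outside $\Omega$. Conversely, any choice of such sets along one side is feasible. A cheapest such set in a bundle can be taken to have at most $k+1$ edges, so enumeration finds an optimal solution.

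Otherwise, OPT is at least the minimum of $w(x)$ over all $x\ge0$ with
$$x(A)\ge1,\qquad x\big((A_1\cup A_2)\setminus F\big)\ge1$$
for all bundles $A$, all bundles $A_1,A_2$ on opposite sides and all $F\in\Omega$. Let $x$ attain this minimum. Call an edge *heavy* if $x_e\ge1/k$, and *light* otherwise. In a bundle whose light edges form the set $L$, buy all heavy edges and the $\lfloor kx(L)\rfloor$ cheapest light edges. Since $kx_e<1$ on $L$, these light edges exist and cost at most $k\sum_{e\in L}w(e)x_e$. The resulting set $X$ costs at most $kw(x)$. It meets every bundle, and it has at least $k$ edges in every bundle without a heavy edge.

Suppose that $F=X\cap(A_1\cup A_2)\in\Omega$, and let $j_i=|F\cap A_i|$. Then $j_1,j_2\ge1$ and $j_1+j_2\le k$, so both bundles contain a heavy edge. The set $L_i$ of light edges of $A_i$ therefore satisfies $\lfloor kx(L_i)\rfloor\le j_i-1$. This gives $x(A_i\setminus F)\le x(L_i)<j_i/k$. Summing over $i\in[2]$ contradicts the constraint for $A_1,A_2$ and $F$. □

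## 4 Bulk-Robust shortest path with width two

We now match Theorem 4 for $k=2$ in all undirected graphs. We first dispose of bridges, as in [1].

**Lemma 7** *For width at most two, a polynomial $\alpha$-approximation algorithm for instances in which $\Omega$ contains every singleton yields one for all instances.*

*Proof* Let $\Omega'$ be $\Omega$ together with all singletons. For distinct $u,v\in V$ consider two candidates, where they exist: a cheapest $u$–$v$ edge that lies in no set of $\Omega$, and an $\alpha$-approximate solution for the terminals $u,v$ and the list $\Omega'$. Use the cost of the cheaper one as the length of the pair $uv$, and compute a shortest $s$–$t$ path for these lengths. The union of the corresponding candidates is feasible.

To bound its cost, consider the edges of an optimal solution that individually separate $s$ from $t$. They lie in no set of $\Omega$. Deleting them leaves a sequence of components, and all $s$–$t$ paths of the solution enter the $j$-th component at the same vertex $u_j$ and leave it at the same vertex $v_j$. If $u_j\ne v_j$, this component is feasible for $u_j,v_j$ and $\Omega'$. So the shortest path has length at most $\alpha\,\mathrm{OPT}$. □

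From now on $G$ is connected and $\Omega$ contains all singletons. Every feasible set then contains two edge-disjoint $s$–$t$ paths. Compute a cheapest pair $P_1,P_2$ of such paths in $G$, and let $B=P_1\cup P_2$.

We may assume that $P_1$ and $P_2$ share only $s$ and $t$. Indeed, we can split a common inner vertex into two copies joined by two parallel edges of cost zero. The edges of $P_2$ are attached to one copy and all other edges to the other, and the two new singletons are added to $\Omega$. Solutions correspond at equal cost by adding or contracting the new edges, and $P_1,P_2$ remain a cheapest pair.

Next we divide the edges between the two paths. For every vertex $v$, fix a shortest path $R_v$ from $v$ to $V(B)$ that meets $V(B)$ only in its last vertex. For every $e\notin B$, fix an end $v(e)$. Put
$$E_1=P_1\cup\{e\notin B:R_{v(e)}\text{ ends on }P_1\},\qquad E_2=E\setminus E_1.$$
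Thus $P_i\subseteq E_i$, and $R_{v(e)}$ ends on $P_i$ for every $e\in E_i\setminus B$.

Both paths are ordered from $s$ to $t$. An *interval* is a subpath $P_i[a,b]$, possibly a single vertex. It is a shortest $a$–$b$ path in $(V,E_i)$, since otherwise $P_i$ could be replaced by a cheaper path that is edge-disjoint from $P_{3-i}$.

### 4.1 Plans

The algorithm cuts $P_1$ and $P_2$ into intervals and treats each of them in one of two ways.

The first way keeps the interval and reinforces it. Let $J$ be a single interval, or a *section*, by which we mean a pair of intervals, one on each path. For $L\subseteq E\setminus B$, let $D(J,L)$ be the digraph on $V$ in which the edges of $J$ are directed backwards along their paths and the edges of $L$ are present in both directions. We say that $L$ *ties* $J$ if all ends of the intervals of $J$ lie in one strong component of $D(J,L)$. Let $L_J$ be a cheapest such set, and put
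$$\tau(J)=w(J)+w(L_J),$$
with $\tau(J)=\infty$ if there is none.

Feldman and Ruhl [11] showed that a cheapest subgraph of a digraph that strongly connects a fixed number of terminals can be found in polynomial time. We have at most four terminals. To compute $L_J$, give the backward arcs of $J$ cost zero. Represent each edge $uv\notin B$ by an arc $pp'$ of cost $w(uv)$ on two new vertices, together with zero-cost arcs $up$, $vp$, $p'u$ and $p'v$.

The second way replaces the interval using a linear program. A plan specifies where each treatment applies. Fix an integer $h\ge1$.

**Definition 8** A *plan* is a sequence of sections $K_0,C_1,K_1,\dots,C_r,K_r$ whose intervals on $P_i$, in this order, concatenate to $P_i$ for each $i\in[2]$. The $K_j$ are called *tied* and the $C_j$ *open*. In each of the two intervals of an open section, the plan also *marks* at most $2h$ edge-disjoint subintervals, each with at least one edge. The unmarked edges of an open section are *free*, and its *free intervals* are the maximal subpaths of its two intervals formed by free edges.

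With an open section $C$ we associate the following linear program. It has a vector $x^I\in\mathbb R_{\ge0}^{E_i}$ for every free interval $I=P_i[a,b]$ of $C$, and a variable $y_e\ge0$ for every free edge $e$ of $C$. It minimizes $\sum_Iw(x^I)$ subject to
$$x^I(\delta_{E_i}(S))\ge1\quad\text{for all free }I=P_i[a,b]\text{ and all }a\text{–}b\text{ sets }S,\tag{2}$$
$$x^I(\delta_{E_i}(S)\setminus\{e\})\ge y_e\quad\text{for all such }I,S\text{ and all }e\in I,\tag{3}$$
$$y_e+y_f\ge1\quad\text{for all free edges }e\in P_1,\ f\in P_2\text{ of }C\text{ with }\{e,f\}\in\Omega.\tag{4}$$
The variable $y_e$ measures to what extent $e$ can be avoided. The program is solvable in polynomial time, since (2) and (3) can be separated by minimum cut computations. Let $\lambda(C)$ be its value, with $\lambda(C)=\infty$ if it is infeasible. The *price* of a plan is
$$\sum_{j=0}^r\tau(K_j)+\sum_{J\text{ marked}}\tau(J)+2\sum_{j=1}^r\lambda(C_j).$$

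Consider a plan of finite price, and fix an optimal solution to each of its linear programs. Call a free edge $e$ *exposed* if $y_e<1/2$.

**Lemma 9** *For every free interval $I=P_i[a,b]$ one can find in polynomial time a set $Z_I\subseteq E_i$ connecting $a$ and $b$, such that $w(Z_I)\le2w(x^I)$ and every single edge separating $a$ from $b$ in $Z_I$ is an exposed edge of $I$.*

*Proof* Write $x=x^I$, and let $A$ be the set of exposed edges $e\in I$ with $x_e\ge1/2$. For $e\in I\setminus A$ and every $a$–$b$ set $S$ we have
$$x(\delta_{E_i}(S)\setminus\{e\})\ge\tfrac12.\tag{5}$$
This follows from (3) if $e$ is not exposed, and from (2) if $x_e<1/2$.

Define capacities $z_e=2$ on $A$, $z_e=\min\{1,2x_e\}$ on $I\setminus A$, and $z_e=2x_e$ on $E_i\setminus I$. We claim that every $a$–$b$ cut has capacity at least 2. This is clear if the cut contains an edge of $A$, or two edges of $I\setminus A$ of capacity one. If it contains no edge of $A$ and exactly one edge of $I\setminus A$ of capacity one, apply (5) to that edge. In the remaining case $z=2x$ on the cut, and (2) applies.

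Let $w'$ be zero on $A$ and equal to $w$ elsewhere. Consider the network on $E_i$ with capacity one on $I\setminus A$ and unbounded capacity on all other edges. By the claim, it has an $a$–$b$ flow of value two and $w'$-cost at most $2w'(x)$.

The interval $I$ is still a shortest $a$–$b$ path for $w'$, because every $a$–$b$ path $Q\subseteq E_i$ satisfies
$$w'(Q)\ge w(Q)-w(A)\ge w(I)-w(A)=w'(I).$$
By the successive shortest path method, a flow of value two and minimum $w'$-cost is obtained by sending one unit along $I$ and one unit along a simple augmenting path. This flow puts at most one unit on every edge outside $I$, and hence on every edge outside $A$.

Let $Z_I$ be its support. An edge separating $a$ from $b$ in $Z_I$ carries two units, so it lies in $A$. Finally, $w(Z_I)\le w(A)+2w'(x)\le2w(x)$. □

The *solution of the plan* is the union of the sets $Z_I$ over all free intervals $I$ and the sets $J\cup L_J$ over all tied sections and marked intervals $J$. Its cost is at most the price of the plan. It need not contain $B$, and its constituent sets may overlap.

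**Lemma 10** *The solution $X$ of a plan of finite price is feasible.*

*Proof* Suppose that $\delta_X(S)\in\Omega$ for some $s$–$t$ set $S$. The plan divides $P_i$ into edge-disjoint *parts*: intervals of tied sections, marked intervals and free intervals. The set $X\cap E_i$ connects the two ends of each part, so it connects $s$ and $t$. As the width is at most two, $\delta_X(S)=\{e_1,e_2\}$ with $e_i\in E_i$.

Call a part *split* if exactly one of its ends lies in $S$. At least one part of $P_i$ is split. Every split part $I$ of $P_i$ contains $e_i$. If $I$ is not free, this holds because $I\subseteq X\cap E_i$. If $I$ is free, then $e_i$ separates its ends in $Z_I$, so by Lemma 9 it is an exposed edge of $I$. Consequently exactly one part $I_i$ of $P_i$ is split, and it starts in $S$. In particular, $e_1,e_2\in B$.

Let $J$ be a tied section or a marked interval. No edge of $L_J$ crosses $S$, since $L_J\subseteq X\setminus B$. If $e_i$ is an edge of $J$, then $I_i$ is an interval of $J$. It starts in $S$ and crosses $S$ only at $e_i$, so the backward arc of $e_i$ enters $S$. Thus no arc of $D(J,L_J)$ leaves $S$. Since $L_J$ ties $J$, the ends of $J$ are all inside $S$ or all outside $S$.

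It follows that $I_1$ and $I_2$ are free, so $e_1$ and $e_2$ are exposed. Moreover, the ends of $K_0$ are inside $S$ and those of $K_r$ are outside. Hence for some $j$ the ends of $K_{j-1}$ are inside and those of $K_j$ are outside. Each path has a split part in $C_j$, so both $I_1$ and $I_2$ belong to $C_j$. Now $y_{e_1}+y_{e_2}<1$ contradicts (4). □

### 4.2 Existence of a cheap plan

We derive a plan from a connected feasible set $X$. Let $Y=B\cup X$. An $s$–$t$ set $S$ is *tight* if $|\delta_Y(S)|=2$. In that case $\delta_Y(S)$ has one edge on each path $P_i$, and $S$ meets each path in an initial interval. Call the edges of these cuts *critical*. The *blocks* are the components that remain when the critical edges are deleted from the graph $(V(Y),Y)$.

Every block meets $B$, because $Y$ is connected. No tight set separates two vertices of a block. Hence no critical edge of $P_i$ lies between two vertices of the same block, and each block meets $P_i$ in an interval or not at all. Call a block a *knot* if it meets both paths, and a *bead* otherwise. The terminals lie in knots.

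The knots appear in the same order on both paths. Indeed, a critical edge between two knots on $P_1$ belongs to the cut of a tight set, and this set contains the earlier knot and avoids the later one. Between consecutive knots, each path runs through an alternating sequence of critical edges and beads, which we call a *chain*. Contracting all blocks thus turns $Y$ into a series of cycles, each formed by two chains.

For a block $N$, let $J_N$ be the interval or section in which it meets $B$, and let $X_N$ be the set of edges of $X$ in $N$.

**Lemma 11** *All critical edges belong to $X$. For every bead $N$, the set $X_N$ connects the ends of $J_N$. For every block $N$ we have $\tau(J_N)\le2w(X_N)$.*

*Proof* Let $Q\subseteq X$ be a union of two edge-disjoint $s$–$t$ paths, and view $Q$ and $B$ as flows of value two. Each path of $Q$ crosses each tight set exactly once. So $Q$ uses every critical edge, in the same direction as $B$. The restrictions of $Q$ and $B$ to a block $N$ therefore have the same supplies and demands. This gives the first two claims.

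Replacing $B$ by $Q$ inside $N$ yields an integral flow of value two with at most one unit on each edge. By the choice of $B$, this shows $w(J_N)\le w(X_N)$. It remains to prove that $X_N\setminus B$ ties $J_N$.

Let $D=D(B,X\setminus B)$, where $B$ is viewed as the section $(P_1,P_2)$. Consider a noncritical edge $uv\in P_i$ with $u$ before $v$, and let $S$ be the set of vertices reachable from $u$ in $D$. Then $s\in S$. No edge of $X\setminus B$ crosses $S$, and $S$ meets each path in an initial interval. If $v\notin S$, then $t\notin S$, so $S$ is tight and $uv$ is critical, a contradiction. Thus the ends of every noncritical edge of $Y$ reach each other, and $N$ lies in one strong component of $D$.

No arc of $D$ leaves a tight set, so the arc of a critical edge lies on no closed walk. Directed paths between vertices of $N$ therefore stay inside $N$, as required. □

The linear program for an interval of $P_i$ may only use edges of $E_i$. Call a bead on $P_i$ *stray* if it contains an edge of $E_{3-i}$. Such beads will be marked, so we need to limit their number. The point is that a stray bead is close to the other path, and can be turned into a knot for at most its own cost.

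**Lemma 12** *There is a connected feasible set $X$ with $w(X)\le(1+1/h)\mathrm{OPT}$ for which every chain has fewer than $2h$ stray beads.*

*Proof* Start from a connected optimal solution $X^*$, and call its blocks *old*. Let $N$ be an old stray bead on $P_i$, and let $e\in E_{3-i}$ be an edge of $N$. Then $e\notin B$. The path $R(N)=R_{v(e)}$ joins $N$ to $P_{3-i}$ and has no edge in $B$. The bead itself contains a path from $v(e)$ to $V(B)$ without edges of $B$. Hence $w(R(N))\le w(X_N^*)$.

For each $i$, list the old stray beads on $P_i$ in order. Divide the list into consecutive groups of $h$, leaving fewer than $h$ beads at its end. In each group select a bead $N$ with smallest $w(X^*_N)$, and add $R(N)$ to $X^*$. The resulting set $X$ is connected and feasible. The sets $X_N^*$ are disjoint, so $w(X)\le(1+1/h)\mathrm{OPT}$.

Call the blocks and chains of $X$ *new*. A set that is tight for $X$ is tight for $X^*$, so every old block lies in a new block. Every selected bead, together with its added path, lies in a new knot. Therefore a new stray bead contains no added edge. The edge that makes it stray then belongs to $X^*\setminus B$, so the new bead contains an old stray bead.

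Suppose that a new chain has at least $2h$ stray beads. It then contains at least $2h$ old stray beads. The old stray beads that it contains are consecutive in their list, so they include a whole group. The selected bead of this group lies in a new knot, a contradiction. □

**Lemma 13** *There is a plan of price at most $2(1+1/h)\mathrm{OPT}$.*

*Proof* Take $X$ from Lemma 12. Use the sections $J_N$ of the knots as tied sections, and the sections between consecutive knots as open sections. Mark $J_N$ for every stray bead $N$ whose interval has at least one edge. This defines a plan.

For a free interval $I=P_i[a,b]$, let $T_I$ consist of the critical edges of $I$ and the sets $X_N$ of all beads $N$ that contain an edge of $I$. These beads are not stray. By Lemma 11, $T_I$ is a subset of $X\cap E_i$ that connects $a$ and $b$. Let $x^I$ be its incidence vector. For $e\in I$, put $y_e=0$ if $e$ separates $a$ from $b$ in $T_I$, and $y_e=1$ otherwise. Then (2) and (3) hold.

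To check (4), let $I\subseteq P_1$ and $I'\subseteq P_2$ be free intervals of the same open section, and let $e\in I$ and $f\in I'$ satisfy $y_e=y_f=0$. Every $s$–$t$ path in $X$ traverses one of the two chains of this section. It uses the critical edges of that chain in order, and between two of them it stays in a bead. It uses no edge of a bead whose interval is a single vertex. So it contains a path in $T_I$ between the ends of $I$, or a path in $T_{I'}$ between the ends of $I'$. In either case it uses $e$ or $f$. Since $X$ is feasible, $\{e,f\}\notin\Omega$.

The sets $T_I$ and the sets $X_N$ of knots and marked beads are pairwise disjoint subsets of $X$. By Lemma 11, the price of the plan is at most $2w(X)$. □

We can now state the upper bound that matches Theorem 4.

**Theorem 14** *For every fixed $\epsilon>0$, undirected Bulk-Robust Shortest Path with width at most two has a polynomial $(2+\epsilon)$-approximation algorithm.*

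*Proof* Let $h=\lceil2/\epsilon\rceil$. By Lemmas 7, 9, 10 and 13, it suffices to find a plan of minimum price.

Build a digraph with nodes $(a,0)$ and $(a,1)$ for all $a\in V(P_1)\times V(P_2)$. Every section $J$, leading from its pair $a$ of first vertices to its pair $b$ of last vertices, gives two arcs. The first goes from $(a,0)$ to $(b,1)$ and has length $\tau(J)$. The second goes from $(a,1)$ to $(b,0)$. Its length is the smallest contribution of $J$ to the price as an open section, including its marked intervals, over all $n^{O(h)}$ markings.

Plans correspond to walks from $((s,s),0)$ to $((t,t),1)$, so a shortest path gives a plan of minimum price. The running time is $n^{O(1/\epsilon)}$ times a polynomial in the input size. □

## 5 Conclusion and future work

Assuming P $\ne$ NP, we have determined the approximation threshold of Bulk-Robust Shortest Path in two settings. It is 2 for width two in undirected graphs, and it is $k$ for every fixed width $k\ge2$ on rings. In digraphs, any guarantee that depends only on the width must be exponential in it. We leave the following questions open.

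- Can the factor 2 itself be attained for width two? The loss of $\epsilon$ arises only in Lemma 12.
- Is the threshold in general undirected graphs equal to $k$ for fixed $k\ge3$? By Theorem 6, a stronger lower bound needs graphs other than rings.
- What is the threshold for width two in digraphs? The lower bound of 2 applies there, but Lemmas 11 and 12 use that edges can be traversed in both directions.
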